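# A short proof of the linear programming solution of the minimum maximum flow degree problem

Claude

*Autonomous unpublished manuscript*

## RESUMO

Em uma rede com capacidades inteiras ou infinitas, um único destino e demandas inteiras que podem ser atendidas, busca-se um fluxo inteiro que minimize a maior soma dos fluxos de entrada e de saída de um nó. Campêlo e Matias provaram que um modelo com duas variáveis inteiras é exato para esse problema e pode ser resolvido em tempo polinomial por meio de dois programas lineares. Damos uma prova mais curta, sem unimodularidade total nem planos de corte: fixadas as variáveis inteiras, o modelo é um problema de transporte. Exibimos também um único programa linear cujas soluções básicas ótimas fornecem fluxos ótimos.

**PALAVRAS CHAVE.** Grau de fluxo. Problema de transporte. Programação linear.

## ABSTRACT

Take a network with integer or infinite capacities, one sink, and integer demands that can be met. The minimum maximum flow degree problem asks for an integer flow that minimizes the largest sum of inflow and outflow at a node. Campêlo and Matias proved that a model with two integer variables is exact for this problem and can be solved in polynomial time through two linear programs. We give a shorter proof, which needs neither total unimodularity nor cutting planes: once its integer variables are fixed, the model is a transportation problem. We also exhibit a single linear program whose basic optimal solutions yield optimal flows.

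**KEYWORDS.** Flow degree. Transportation problem. Linear programming.

## 1. Introduction

Throughout, $\mathcal N=(V,A,b,c)$ is a network with capacities $c:A\to\mathbb Z_+\cup\{\infty\}$, demands $b:V\to\mathbb Z$ and a *sink* $t\in V$. Every node $v\ne t$ has $b(v)\ge 0$, and $b(t)=-B$, where $B=\sum_{v\neq t}b(v)$. For $\phi\in\mathbb R^A$, write $\mathrm{in}_\phi(v)$ and $\mathrm{out}_\phi(v)$ for the sums of $\phi$ over the arcs entering and leaving $v$. A *feasible flow* is an integer vector $\phi$ satisfying

$$\mathrm{out}_\phi(v)-\mathrm{in}_\phi(v)=b(v),\qquad \forall v\in V, \tag{1}$$

$$0\le\phi_{uv}\le c(u,v),\qquad \forall (u,v)\in A. \tag{2}$$

We always assume that one exists. The *flow degree* of $v$ is

$$d(v,\phi)=\mathrm{in}_\phi(v)+\mathrm{out}_\phi(v)=2\,\mathrm{in}_\phi(v)+b(v), \tag{3}$$

where the second equality comes from (1). The *minimum maximum flow degree problem* (MMFDP) is to minimize $\Delta(\phi)=\max_v d(v,\phi)$ over the feasible flows. We denote the minimum by $\Delta^*$ and call a feasible flow attaining it an *optimal flow*.

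Integrality matters in this problem. Suppose that one source sends three units to $t$ along two disjoint uncapacitated paths of length two. Some middle node must receive at least two units, and $\Delta^*=4$. Splitting the demand into equal halves would give maximum degree 3.

The parameter $\Delta^*$ comes from the flow coloring problem [Campêlo et al., 2012], for which it is a lower bound [Campêlo et al., 2015]. Matias and Campêlo [2018] computed it by integer programming. Campêlo and Matias [2021a] obtained a polynomial algorithm, a binary search with one maximum flow computation per step. Campêlo and Matias [2021b] then gave an exact model with just two integer variables and solved it through two linear programs. They also asked whether a linear program can model the MMFDP directly. The related problem of minimizing the largest value of an integer flow on a prescribed set of arcs is treated by Frank and Murota [2019].

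Our purpose is a simpler proof of the theorem of Campêlo and Matias [2021b]. The model, identity (3), and the idea of fixing the binary variable and rounding up the other integer variable are theirs. We combine these with two classical devices. One is the conversion of a transshipment problem into a transportation problem [Orden, 1956]. The other is rounding along cycles of fractional edges (see, e.g., Kang and Payor [2015]). Both arguments are given in full.

Section 2 states and proves the theorem and compares the proof with the earlier ones. Section 3, on which that proof does not depend, addresses the question about a direct linear program. Section 4 closes the paper.

## 2. ILP formulations

### 2.1. The mixed integer formulation

Model $F_2$ of Campêlo and Matias [2021b] has variables $\phi\in\mathbb R^A$, $z\in\mathbb Z$ and $w\in\{0,1\}$. It minimizes $2z+w$ subject to (1), (2) and

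$$z+w-\mathrm{in}_\phi(v)\ge\lceil b(v)/2\rceil,\qquad \forall v\in V,\ b(v)\text{ odd}, \tag{4}$$

$$z-\mathrm{in}_\phi(v)\ge b(v)/2,\qquad \forall v\in V,\ b(v)\text{ even}. \tag{5}$$

Model $F_1$ requires in addition that $\phi$ be integer. As usual, a feasible solution of a linear system is *basic* if it is a vertex of the corresponding polyhedron.

**Theorem 1** (Campêlo and Matias [2021b]). *Let $\mathcal N$ have a feasible flow.*

*(a) Both $F_1$ and $F_2$ have optimal value $\Delta^*$. If $(\phi,z,w)$ is optimal for $F_1$, then $\phi$ is an optimal flow. The same holds for $F_2$, provided that $\phi$ is basic once $z$ and $w$ are fixed.*

*(b) An optimal solution of $F_2$ in which $\phi$ is an optimal flow can be found in polynomial time, by solving two linear programs and rounding.*

For $k\in\mathbb Z$, let $P_k$ be the set of all $\phi\in\mathbb R^A$ satisfying (1), (2) and

$$\mathrm{in}_\phi(v)\le h_k(v):=\left\lfloor\frac{k-b(v)}2\right\rfloor,\qquad\forall v\in V. \tag{6}$$

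**Proposition 1.** *For $z\in\mathbb Z$ and $w\in\{0,1\}$, the triple $(\phi,z,w)$ is feasible for $F_2$ if and only if $\phi\in P_{2z+w}$. The integer points of $P_k$ are exactly the feasible flows with $\Delta(\phi)\le k$.*

*Proof.* Both (4) and (5) read $\mathrm{in}_\phi(v)\le z+\lfloor (w-b(v))/2\rfloor=h_{2z+w}(v)$. For integer $\phi$, the floor in (6) can be dropped, and by (3) the inequality becomes $d(v,\phi)\le k$. $\square$

**Proposition 2.** *Every vertex of $P_k$ is integer. Every point of $P_k$ can be rounded to an integer point of $P_k$, in polynomial time if the given point is rational.*

*Proof.* Let $s_v\ge0$ be the slack in (6), an affine function of $\phi$. Then (1) and (6) become the transportation equations

$$\mathrm{in}_\phi(v)+s_v=h_k(v),\qquad \mathrm{out}_\phi(v)+s_v=h_k(v)+b(v),\qquad\forall v\in V. \tag{7}$$

Each variable occurs, with coefficient 1, in exactly one equation of each kind. The variables are thus the edges of a bipartite multigraph whose nodes are the equations.

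Take a solution that is not integer. The right-hand sides are integers, so no node meets exactly one fractional edge. Hence the fractional edges contain a cycle, which is even. Add $\varepsilon$ and $-\varepsilon$ alternately along it. This preserves (7). It also preserves the bounds, which are integer or infinite, as long as no variable moves past an integer.

Small $\varepsilon$ of either sign is allowed, so the solution is not a vertex. To round it, increase $\varepsilon$ until some variable on the cycle becomes an integer, and repeat. There are at most $|A|+|V|$ steps. Each variable stays between the floor and the ceiling of its initial value, and a common denominator of the initial values remains a common denominator throughout. $\square$

*Proof of Theorem 1(a).* By Proposition 2, $P_k$ is nonempty exactly when it has an integer point. By Proposition 1, this happens exactly when $k\ge\Delta^*$. Since $2z+w$ ranges over all integers, both models have optimal value $\Delta^*$. A vector $\phi$ as in the statement is then an integer point of $P_{\Delta^*}$, that is, an optimal flow. $\square$

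### 2.2. Solving $F_2$

The algorithm has three steps.

1. For each $w\in\{0,1\}$, minimize a real variable $z$ subject to (1), (2), (4) and (5). Let $(\phi^w,z^w)$ be an optimal solution.
2. Choose the $w$ that minimizes $2\lceil z^w\rceil+w$.
3. Round $\phi^w$ by Proposition 2, and return the result together with $\lceil z^w\rceil$ and $w$.

*Proof of Theorem 1(b).* Each program in Step 1 is feasible (take a feasible flow and a large $z$) and bounded (since $\mathrm{in}_\phi\ge0$). A rational optimal solution of such a program can be found in polynomial time [Khachiyan, 1979].

Increasing $z$ violates no constraint. Hence $(\phi^w,\lceil z^w\rceil,w)$ is feasible for $F_2$, and no smaller integer $z$ is feasible with this $w$. The triple chosen in Step 2 is therefore optimal for $F_2$. Its vector $\phi^w$ lies in $P_{\Delta^*}$, and Step 3 turns it into an integer point of $P_{\Delta^*}$. $\square$

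This completes the proof of Theorem 1.

### 2.3. Previous proofs

The proof in Campêlo and Matias [2021b] has three parts.

- It validates $F_1$ by building $(z,w)$ from a node of maximum degree, with a parity analysis in each direction. Inequality (6) replaces this part, because it shows that (4) and (5) depend only on $2z+w$.
- It passes to $F_2$ through the row-partition criterion for total unimodularity, a case analysis of a suitable partition, and the integrality theorem for totally unimodular systems. The cycle in (7) replaces all three.
- It adds the cut $z\ge\lceil z^w\rceil$, optimizes again, and shows by convexity that the new optimum is $\lceil z^w\rceil$. Section 2.2 shows that $\phi^w$ already attains this optimum. This justifies the original procedure as well, and shows that it need not reoptimize.

The binary search of Campêlo and Matias [2021a], as described in their paper [2021b], gives polynomial solvability through a logarithmic number of maximum flow computations. It does not concern $F_2$ or the bound of two linear programs. The only outside result in our proof is that linear programs can be solved in polynomial time.

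*Remark.* The original paper also records that the coefficient matrix of $\phi$ in $F_2$ is totally unimodular. We did not need this, but it too has a brief proof. Take a square submatrix and remove the unit rows coming from (2) by expanding the determinant along them. Whenever both rows $\mathrm{out}(v)-\mathrm{in}(v)$ and $-\mathrm{in}(v)$ are present, subtract the second from the first. The nonzero entries of each column are now at most one $+1$ and at most one $-1$. If every column has both, the rows sum to zero. Otherwise, expand along a column with at most one nonzero entry and repeat. The determinant is thus $0$ or $\pm1$.

## 3. A formulation with no integer variables

Every feasible flow has $d(t,\phi)\ge B$, so $\Delta^*\ge B$. The following linear program, which we call $F_3$, minimizes the total overload relative to this lower bound:

$$\min\ \sum_{v\in V}y_v\quad\text{s.t. (1), (2) and}\quad \mathrm{in}_\phi(v)\le h_B(v)+y_v,\quad y_v\ge0,\quad\forall v\in V. \tag{8}$$

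Minimizing this sum also minimizes the maximum degree. The reason is that every node other than $t$ may send at least $\lfloor B/2\rfloor$ units at no cost, so any two such nodes fall short of the whole demand by at most one unit.

The proof uses node splitting and the max-flow min-cut theorem [Ford and Fulkerson, 1962]. The theorem says that the largest value of a flow from one node to another equals the least capacity of a *cut*, the set of arcs leaving a node set that contains the first node but not the second.

**Theorem 2.** *Let $\mathcal N$ have a feasible flow. Every optimal solution $(\phi,y)$ of $F_3$ satisfies $\phi\in P_{\Delta^*}$. If the solution is basic, then $\phi$ is an optimal flow.*

*Proof.* Adding slacks to (8) gives (7) with $k=B$ and with one more edge $-y_v$ parallel to each $s_v$. The cycle argument of Proposition 2 therefore shows that basic solutions are integer. By Proposition 1, it remains to prove the first assertion.

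Let $\psi$ be an optimal flow. If $\Delta^*=B$, then $(\psi,0)$ is feasible for $F_3$, so $y=0$ and $\phi\in P_B$. Assume now that $\Delta^*\ge B+1$, and suppose that $\mathrm{in}_\phi(v)>h_{\Delta^*}(v)$ for some node $v$. Obtain $y'$ from $y$ by replacing $y_v$ with $h_{\Delta^*}(v)-h_B(v)$. Then $0\le y'_v<y_v$. We contradict optimality by finding $\phi'$ such that $(\phi',y')$ is feasible.

Build a network with a source $\sigma$, two copies $u^-,u^+$ of each $u\in V$, and the following arcs:

- $(\sigma,u^-)$, of capacity $b(u)$, for each $u\ne t$;
- $(u^+,x^-)$, of capacity $c(u,x)$, for each $(u,x)\in A$;
- the *node arc* $(u^-,u^+)$, of capacity $b(u)+h_B(u)+y'_u=\lfloor (B+b(u))/2\rfloor+y'_u$, for each $u\in V$.

A solution $\phi'$ of (1) and (2) corresponds to a flow of value $B$ from $\sigma$ to $t^-$ that respects all capacities except possibly those of node arcs, and conversely. The node arc of $u$ carries $\mathrm{out}_{\phi'}(u)=b(u)+\mathrm{in}_{\phi'}(u)$, so the node capacities say precisely that $(\phi',y')$ is feasible. It thus suffices to show that every cut $C$ separating $\sigma$ from $t^-$ has capacity at least $B$. Note that $C$ cannot contain the node arc of $t$.

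- If $C$ avoids the node arc of $v$, the flow given by $\phi$ respects all capacities on $C$ and sends at least $B$ across it.
- If the only node arc in $C$ is that of $v$, the same is true of the flow given by $\psi$.
- Otherwise, $C$ contains the node arcs of $v$ and of another node $u$, with $b(u),b(v)\ge0$. Their capacities add up to at least $\lfloor\Delta^*/2\rfloor+\lfloor B/2\rfloor\ge\lfloor (B+1)/2\rfloor+\lfloor B/2\rfloor=B$. $\square$

**Corollary 1.** *If $\mathcal N$ has a feasible flow, one linear program suffices in Theorem 1(b).*

*Proof.* Program $F_3$ is feasible and bounded. Compute a rational optimal solution $(\phi,y)$. The least $k$ with $\phi\in P_k$ is $\max_v\,(2\lceil\mathrm{in}_\phi(v)\rceil+b(v))$. It equals $\Delta^*$, because $\phi\in P_{\Delta^*}$ and $P_k$ is empty for $k<\Delta^*$. Round $\phi$ by Proposition 2 and write $\Delta^*=2z+w$ with $z\in\mathbb Z$ and $w\in\{0,1\}$. $\square$

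## 4. Concluding remarks

Theorem 1 rests on two facts about $F_2$: fixing $2z+w$ leaves a transportation problem with integer data, and increasing $z$ preserves feasibility. Neither fact uses the signs of the demands.

Theorem 2 does use the single sink, through the bound $\Delta^*\ge B$. It answers the question of Campêlo and Matias [2021b] in the following sense: one linear program with $|A|+|V|$ variables, written directly from the input, has an optimal flow in each of its basic optimal solutions. Its objective value is the total overload, and $\Delta^*$ is read from the solution. We have not tested its speed in practice.

## References

- Campêlo, M., Corrêa, R., Huiban, C., and Rodrigues, C. D. (2012). The flow coloring problem. In *Congreso Latino-Iberoamericano de Investigación Operativa (CLAIO)*, p. 3256–3267.
- Campêlo, M., Huiban, C., Rodrigues, C. D., and Sampaio, R. M. (2015). On the complexity of the flow coloring problem. *Discrete Applied Mathematics*, 197:75–92.
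- Campêlo, M. and Matias, J. (2021a). Using the minimum maximum flow degree to approximate the flow coloring problem. *Annals of Operations Research*, p. 1–12.
- Campêlo, M. and Matias, J. (2021b). A linear programming approach to the minimum maximum flow degree problem. In *Simpósio Brasileiro de Pesquisa Operacional (SBPO 2021)*. doi:10.59254/sbpo-2021-131449.
- Ford, L. R. and Fulkerson, D. R. (1962). *Flows in Networks*. Princeton University Press.
- Frank, A. and Murota, K. (2019). Fair integral network flows. arXiv:1907.02673.
- Kang, D. and Payor, J. (2015). Flow rounding. arXiv:1507.08139.
- Khachiyan, L. G. (1979). A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194.
- Matias, J. and Campêlo, M. (2018). Método exato para o problema de coloração de fluxo. In *Congreso Latino-Iberoamericano de Investigación Operativa (CLAIO)*, p. 1–8.
- Orden, A. (1956). The transhipment problem. *Management Science*, 2(3):276–285.
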